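# LIMITS OF GRADIENT-DEPENDENT COEFFICIENTS IN THE PROJECTED STOCHASTIC SUBGRADIENT METHOD USING A CONJUGATE GRADIENT-LIKE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sekine and Iiduka proved that the projected stochastic subgradient method with direction $d_t=-g_t+\beta_td_{t-1}$ has mean squared error $\mathcal O(t^{-1})$ on strongly convex problems when $\beta_t\le 1/t$. We ask how far this condition can be relaxed when $\beta_t\in[0,\bar\beta]$, $\bar\beta<1$, is computed from the stochastic subgradients. In dimension at least three, we classify the rules that forget their past after a long run of small subgradients. Either the rule agrees, up to null sets, with $\beta_t=(W_{t-1}-1)/W_t$ for bounded weights $W_t\ge1$ determined before $g_t$ is observed, or it almost surely fails on a quadratic with some bounded, unbiased, state-dependent oracle. Coefficients of this form always give the rate $\mathcal O(t^{-1})$. Consequently, under a mild continuity condition, every formula in $(g_t,g_{t-1},d_{t-1})$ that is invariant under scalings and orthogonal maps either fails or reduces almost everywhere to constant momentum. For nondegenerate formulas damped by $t^{-a}$, $a>0$, under the same continuity condition and in dimension at least two, the rate $\mathcal O(t^{-1})$ is guaranteed exactly when $a\ge1/2$. We also construct a support vector machine problem on which the four classical formulas, truncated to $[0,\bar\beta]$, converge to a maximizer of the objective.

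2010 *Mathematics Subject Classification.* 90C15, 90C25.

*Key words and phrases.* conjugate gradient method, lower bound, projected stochastic subgradient method.

## 1. Introduction

This paper concerns the following problem.

**Problem 1.1.** Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, and let $f:=\mathbb E[F(\cdot,\xi)]\colon\mathbb R^n\to\mathbb R$ be $c$-strongly convex. Find the minimizer $w^\star$ of $f$ over $X$, given that

- (i) independent copies $\xi_0,\xi_1,\ldots$ of $\xi$ are available;
- (ii) a Borel oracle $\mathsf G$ satisfies $\mathbb E[\mathsf G(w,\xi)]\in\partial f(w)$ for all $w\in X$;
- (iii) $\mathbb E[\|\mathsf G(w,\xi)\|^2]\le B^2$ for some $B$ and all $w\in X$.

Training a regularized support vector machine (SVM) is a standard instance. Sekine and Iiduka [13] studied the method

$$g_t:=\mathsf G(w_{t-1},\xi_{t-1}),\qquad d_t:=-g_t+\beta_td_{t-1},\qquad w_t:=P_X(w_{t-1}+\gamma_td_t),\tag{1.1}$$

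where $P_X$ is the metric projection. We take $w_0\in X$ and $d_0:=0$, which corresponds to $\beta_1=0$ in [13]. Extending the analysis in [6], they proved that $\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(t^{-1})$ if $0\le\beta_t\le1/t$ and

$$\gamma_t:=\frac{2}{c(t+1)}.\tag{1.2}$$

In a conjugate gradient method [8, Chapter 5], the coefficient is given by a formula $\beta_t=\phi(g_t,g_{t-1},d_{t-1})$. The Fletcher–Reeves (FR), Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), and Dai–Yuan (DY) choices of $\phi(g,h,d)$ are

$$\frac{\|g\|^2}{\|h\|^2},\qquad\frac{\langle g,g-h\rangle}{\|h\|^2},\qquad\frac{\langle g,g-h\rangle}{\langle d,g-h\rangle},\qquad\frac{\|g\|^2}{\langle d,g-h\rangle}.\tag{1.3}$$

They need not tend to zero, so the theorem in [13] does not cover them. Can that theorem be extended to one of them, or to any other formula? If not, how strongly must a formula be damped?

Prescribed coefficients need not vanish: see [4] for smooth problems and [1] for projected Adam-type methods. Less is known about computed coefficients. Wang and Ye [14] use FR with stochastic gradients, but their theorems concern exact gradients. Kobayashi and Iiduka [5] damp (1.3) by $t^{-a}$ with $a>1$ within an Adam-type method. The rate bounds of Naganuma and Iiduka [7] for games contain the supremum or the average of the coefficients as an additive term. For adaptive step sizes, Reddi, Kale, and Kumar [10] gave counterexamples to Adam. Zhou et al. [15] explained them by the correlation between a gradient and its accumulated weight, which they call its net update factor.

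Those counterexamples concern particular algorithms. Here we obtain a necessary condition on the coefficient rule itself, together with a converse. For coefficients in $[0,\bar\beta]$ with $\bar\beta<1$, the results are as follows.

1. Let $n\ge3$. A forgetful rule (Definition 2.1) that converges on every instance must agree almost everywhere with
$$\beta_t=\frac{W_{t-1}-1}{W_t},\qquad W_t:=W(g_1,\ldots,g_{t-1}),\tag{1.4}$$
for a bounded function $W\ge1$. Conversely, (1.4) always gives the rate $\mathcal O(t^{-1})$ (Theorem 3.1). In particular, outside a null set, a convergent rule of this kind cannot use the current subgradient at all.
2. Let $n\ge3$. Among regular formulas (Definition 2.2) that are invariant under scalings and orthogonal maps, only those that reduce almost everywhere to constant momentum can converge on every instance (Corollary 3.2).
3. Let $n\ge2$. For each regular formula satisfying a nondegeneracy condition, damping by $t^{-a}$ guarantees the rate $\mathcal O(t^{-1})$ if and only if $a\ge1/2$ (Theorem 3.2).

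The oracle in the first two results is discontinuous in $w$, as (ii) permits, and depends on the initial point and step sizes. The lower bound in the third result uses a least-squares problem with independent additive noise.

Section 2 contains definitions and auxiliary facts, and Section 3 proves these results. Section 4 shows that the truncated formulas (1.3) already fail on an SVM problem with its usual oracle. Section 5 summarizes the paper.

## 2. Mathematical preliminaries

Fix $\bar\beta\in(0,1)$ and put $K:=\bar\beta/(1-\bar\beta)$. Let $\mathbb B_R$ be the closed ball of radius $R$ about the origin, and let $\mathcal F_t:=\sigma(\xi_0,\ldots,\xi_{t-1})$. Step sizes are *admissible* if they are positive and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

### 2.1. Rules and formulas

A *history* is a finite sequence $u=(u_1,\ldots,u_k)$ in $\mathbb R^n$, and juxtaposition denotes concatenation. "Almost every" (a.e.) refers to Lebesgue measure on $(\mathbb R^n)^k$ for each $k$.

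A *rule* is a Borel map $\beta$ from nonempty histories to $[0,\bar\beta]$. It is used in (1.1) through $\beta_t:=\beta(g_1,\ldots,g_t)$. Its directions and their sums are

$$D(\emptyset):=0,\qquad D(ug):=-g+\beta(ug)D(u),\qquad S(u):=\sum_{j=1}^kD(u_1\cdots u_j).$$

If $z_1,\ldots,z_j\in\mathbb B_\epsilon$, unrolling the recursion gives

$$\Big\|D(uz_1\cdots z_j)-\Big(\prod_{i=1}^j\beta(uz_1\cdots z_i)\Big)D(u)\Big\|\le(1+K)\epsilon.\tag{2.1}$$

If $n\ge2$, then $D(u)\ne0$ for a.e. nonempty $u$, because $D(ug)=0$ forces $g\in\mathbb RD(u)$.

A history $v$ of length at least $m$ is *$m$-quiet* if all its entries lie in $\mathbb B_m$ and its last $m$ entries lie in $\mathbb B_{1/m}$. By (2.1), it satisfies

$$\|D(v)\|\le(1+K)(m\bar\beta^m+1/m).\tag{2.2}$$

**Definition 2.1.** A rule is *forgetful* if, whenever $v_m$ is $m$-quiet for each $m$, we have $D(v_mu)\to D(u)$ for a.e. $u$. It is *balanced* if there is a bounded Borel function $W\ge1$ on histories such that

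$$\beta(ugg')=\frac{W(u)-1}{W(ug)}\quad\text{for a.e. }(u,g,g').\tag{2.3}$$

Iterating (2.3) shows that, for each $j$ and a.e. $(u,h_0,\ldots,h_j)$,

$$\Big|W(u)-\sum_{i=0}^j\prod_{l=1}^i\beta(uh_0\cdots h_l)\Big|\le\bar\beta^j\sup W.\tag{2.4}$$

Thus $W(u)$ is the total weight that the next subgradient $h_0$ receives in all directions, the analogue of the net update factor of [15]. Balance means that this weight is already determined by $u$.

**Definition 2.2.** A *formula* is a Borel map $\phi\colon(\mathbb R^n)^3\to[0,\bar\beta]$. It defines the rule $\beta_1:=0$, $\beta_t:=\phi(g_t,g_{t-1},d_{t-1})$. It is *regular* if, for all nonzero $h$ and $d$, it is continuous at $(g,h,d)$ for a.e. $g$. It is *invariant* if $\phi(Ag,Ah,Ad)=\phi(g,h,d)$ whenever $A$ is a positive multiple of an orthogonal matrix.

We *truncate* (1.3) by applying $s\mapsto\min\{\bar\beta,\max\{0,s\}\}$, with $s/0:=+\infty$ for $s>0$ and $s/0:=0$ otherwise. The truncated formulas are regular and invariant. So are their maxima and minima, and so is the restart formula $\bar\beta\,\mathbf 1[\langle g,d\rangle\le0]$, modeled on [9].

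**Proposition 2.1.** *If $n\ge2$, every regular formula defines a forgetful rule.*

*Proof.* By Fubini's theorem, for a.e. $u$ the formula is continuous at $(u_j,u_{j-1},D(u_1\cdots u_{j-1}))$ for every $j\ge2$. By (2.2), $D(v_mu_1)\to-u_1=D(u_1)$. Induction on $j$ finishes the proof. □

### 2.2. Auxiliary facts

The first estimate combines the weighted summation of [6] with a telescoping argument of the kind used for constant momentum in [1, 3].

**Proposition 2.2.** *Consider (1.1) with (1.2), and let $0<a\le1/2$. Suppose that*

$$d_t=-W_tg_t+T_{t-1}-T_t+r_t,$$

*where the $W_t\ge1$ are uniformly bounded and $\mathcal F_{t-1}$-measurable, $(d_t)$ and $(T_t)$ are bounded in $L^2$, and $\mathbb E[\|r_t\|^2]=\mathcal O(t^{-2a})$. Then $\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(t^{-2a})$.*

*Proof.* Put $x_t:=w_t-w^\star$, $\epsilon_t:=\mathbb E[\|x_t\|^2]$, and $p_t:=\mathbb E[\langle x_t,T_t\rangle]$. The sequence $(p_t)$ is bounded. Strong convexity and optimality give $\langle s,w-w^\star\rangle\ge c\|w-w^\star\|^2$ for $w\in X$ and $s\in\partial f(w)$. Conditioning on $\mathcal F_{t-1}$, we obtain $\mathbb E[W_t\langle g_t,x_{t-1}\rangle]\ge c\epsilon_{t-1}$.

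Expand $\|x_t\|^2\le\|x_{t-1}+\gamma_td_t\|^2$, and use $\|x_t-x_{t-1}\|\le\gamma_t\|d_t\|$ and $2\langle x,r\rangle\le c\|x\|^2+\|r\|^2/c$. This gives

$$\epsilon_t\le(1-c\gamma_t)\epsilon_{t-1}+2\gamma_t(p_{t-1}-p_t)+\mathcal O(\gamma_t^2+\gamma_tt^{-2a}).$$

Hence

$$t(t+1)\epsilon_t\le(t-1)t\epsilon_{t-1}+\frac{4t}{c}(p_{t-1}-p_t)+\mathcal O(t^{1-2a}).$$

Summing over $t\le N$ proves the claim, since $\sum_{t=1}^Nt(p_{t-1}-p_t)=\sum_{t=0}^{N-1}p_t-Np_N=\mathcal O(N)$. □

Let $\mathcal Q$ be the set of bounded probability densities on $\mathbb R^n$ with bounded support and mean zero. Fix a countable set $\mathcal Q_0\subset\mathcal Q$ that contains, for each integer $R\ge1$, an $L^1$-dense subset of the members of $\mathcal Q$ supported in $\mathbb B_R$.

**Proposition 2.3.** *Let $J\colon\mathbb R^n\to\mathbb R^n$ be Borel and locally bounded, with $\int Jq=0$ for all $q\in\mathcal Q_0$. Then $J(g)=Ag$ a.e. for a matrix $A$. If also $J(g)-\lambda(g)g$ is bounded for some bounded real function $\lambda$, then $A$ is a multiple of the identity.*

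*Proof.* By density, $\int Jq=0$ for all $q\in\mathcal Q$. Let $s$ be the residual of the $L^2(\mathbb B_R)$-projection of a coordinate $J_i$ onto the affine functions. For small $|\epsilon|$, the function $|\mathbb B_R|^{-1}+\epsilon s$ on $\mathbb B_R$ belongs to $\mathcal Q$. Hence $\int s^2=\int J_is=0$, so $J$ is a.e. affine. Taking $\epsilon=0$ shows that the constant term vanishes.

Under the additional hypothesis, $Ag-\lambda(g)g$ is bounded on a dense set. Given $x$, choose $g_m$ in this set with $g_m/m\to x$. Dividing by $m$ and passing to a subsequence gives $Ax\in\mathbb Rx$. Thus every nonzero vector is an eigenvector of $A$, which proves the claim. □

**Proposition 2.4.** *Let $(\gamma_t)$ be admissible, and let $(y_t)$ be a uniformly bounded adapted real sequence. Suppose that, for some integer $L\ge1$ and some $\delta>0$,*

$$\mathbb E\Big[\sum_{t=jL+1}^{(j+1)L}y_t\,\Big|\,\mathcal F_{jL}\Big]\ge\delta\qquad(j\ge1).$$

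*If $z_t\ge\min\{\rho,z_{t-1}+\gamma_ty_t\}$ for all $t$, then $\liminf_tz_t\ge\rho$ almost surely.*

*Proof.* Let $Y_j$ be the displayed sum, $\bar Y_j$ its conditional expectation, and $P_t:=\sum_{s\le t}\gamma_sy_s$. The martingale $\sum_j\gamma_{jL+1}(Y_j-\bar Y_j)$ is bounded in $L^2$ and converges almost surely. By monotonicity, replacing each step size by the first one in its block produces an absolutely summable error. Incomplete blocks contribute $o(1)$.

Thus $(P_t)$ is almost surely the sum of a convergent sequence and a nondecreasing sequence tending to infinity. Induction gives, for $t>N$,

$$z_t\ge\min\Big\{z_N+P_t-P_N,\ \rho+\min_{N<s\le t}(P_t-P_s)\Big\}.$$

Let $t\to\infty$ and then $N\to\infty$. □

The last fact is a sampling version of Richter's reduction to finitely supported distributions [11].

**Proposition 2.5.** *If $Y_1,Y_2,\ldots$ are independent, identically distributed, bounded random vectors in a Euclidean space, then almost surely $\mathbb E[Y_1]$ is a convex combination of finitely many of them.*

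*Proof.* Almost surely, the sample is a dense subset of the support. Let $C$ be its convex hull, and suppose that $\mathbb E[Y_1]\notin C$. Convex sets with disjoint relative interiors can be properly separated [12, Theorem 11.3]. So there is an affine function $\ell$ with $\ell(\mathbb E[Y_1])\le0$ and $\ell\ge0$ on $C$ that does not vanish identically on $C\cup\{\mathbb E[Y_1]\}$. Now $\ell\ge0$ on the support and $\mathbb E[\ell(Y_1)]\le0$. Hence $\ell$ vanishes on the support, on $C$, and at $\mathbb E[Y_1]$, a contradiction. □

## 3. Convergence rate analysis of gradient-dependent coefficients

### 3.1. Classification of rules

**Theorem 3.1.**

(a) *Let $W\ge1$ be a bounded Borel function on histories. On every instance of Problem 1.1, method (1.1) with (1.2) and with (1.4) for $t\ge2$ satisfies $\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(t^{-1})$.*

(b) *Let $n\ge3$, and let $\beta$ be a forgetful rule that is not balanced. There exist $c,B,\rho>0$ with the following property for $X:=\mathbb B_1$ and $f(w):=(c/2)\|w\|^2$. For every $w_0\in X$ and all admissible step sizes, there is an oracle satisfying (i)–(iii), with $\|\mathsf G\|\le B$, such that*

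$$\liminf_{t\to\infty}\|w_t-w^\star\|\ge\rho\quad\text{almost surely}.$$

*Proof.* (a) Put $C:=\sup W$, $T_0:=0$, and $T_t:=(W_t-1)d_t$. By (1.4),

$$W_td_t=-W_tg_t+T_{t-1}.$$

Therefore $\|W_td_t\|\le C\|g_t\|+(1-1/C)\|W_{t-1}d_{t-1}\|$ for $t\ge2$, so $(d_t)$ and $(T_t)$ are bounded in $L^2$. The same identity reads $d_t=-W_tg_t+T_{t-1}-T_t$. Apply Proposition 2.2 with $r_t=0$ and $a=1/2$.

(b) Call a random history $U=(U_1,\ldots,U_k)$ a *test* if it is generated by Borel transition densities $q_j(\cdot\mid u)\in\mathcal Q$, $1\le j\le k$, all supported in one ball. We first find a test that produces a drift, and then make an oracle repeat it.

*Step 1: some test satisfies*

$$\|\mathbb E[S(U)]\|>K\,\mathbb E[\|D(U)\|].\tag{3.1}$$

Suppose that none does. We show that the rule is balanced.

Let $Z^m=(Z_1,\ldots,Z_m)$ consist of independent vectors uniform on $\mathbb B_{1/m^2}$, and put

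$$\tau_m(u):=\mathbb E\Big[\sum_{j=1}^m\prod_{i=1}^j\beta(uZ_1\cdots Z_i)\Big]\in[0,K].$$

By (2.1), as $m\to\infty$,

$$\mathbb E[S(uZ^m)]=S(u)+\tau_m(u)D(u)+o(1),\qquad D(uZ^m)=o(1),\tag{3.2}$$

uniformly for $u$ in bounded subsets of $(\mathbb R^n)^k$. Both estimates persist if one more vector from $\mathbb B_{1/m^2}$ is appended.

Pass to a subsequence along which $\tau_m$ converges weak-* in $L^\infty((\mathbb R^n)^k)$ for every $k\ge0$. Choose a Borel version $\tau$ of the limit with values in $[0,K]$, and define

$$\Psi(u):=S(u)+\tau(u)D(u).$$

Fix $k\ge0$, $R>0$, $q\in\mathcal Q_0$, and a Borel set $\Gamma\subset\mathbb B_R^k$. Form a test as follows. Draw $U'$ uniformly from $\mathbb B_R^k$. If $U'\in\Gamma$, append one vector with density $q$ and then $Z^m$. Otherwise append $m+1$ independent vectors uniform on $\mathbb B_{1/m^2}$. This test violates (3.1), so (3.2) and weak-* convergence give

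$$\mathbb E\Big[\mathbf 1_\Gamma(U')\int\Psi(U'g)q(g)\,dg+\mathbf 1_{\Gamma^c}(U')\Psi(U')\Big]=0.$$

Subtract the same identity for $\Gamma=\emptyset$. Since $\Gamma$ and $R$ are arbitrary and $\mathcal Q_0$ is countable, for a.e. $u$ the function

$$\begin{aligned}J_u(g)&:=\Psi(ug)-\Psi(u)\\&=(1+\tau(ug))\big(-g+\beta(ug)D(u)\big)-\tau(u)D(u)\end{aligned}$$

integrates to zero against every $q\in\mathcal Q_0$. Moreover, $J_u(g)+(1+\tau(ug))g$ is bounded in $g$. Proposition 2.3 gives a scalar $W(u)$ with $J_u(g)=-W(u)g$ for a.e. $g$.

Almost every $g$ lies outside $\mathbb RD(u)$, so we may compare coefficients. For a.e. $(u,g)$,

$$1+\tau(ug)=W(u),\qquad\text{and}\qquad W(u)\beta(ug)=\tau(u)\ \text{ if }u\ne\emptyset.$$

By the first identity, we may define $W(u)$ everywhere as the average of $1+\tau(ug)$ over $g\in\mathbb B_1$. Then $W$ is Borel, with values in $[1,1+K]$. The second identity, applied to $ug$, gives $W(ug)\beta(ugg')=\tau(ug)=W(u)-1$ a.e. This is (2.3), a contradiction.

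*Step 2: repeating the test with the correct mean.* Take a test $U$ satisfying (3.1), with length $k$ and densities $q_j$ supported in $\mathbb B_R$, where $R\ge2$. Let $e$ be the unit vector in the direction of $\mathbb E[S(U)]$, and put

$$H_v(u):=\langle e,S(vu)-S(v)\rangle-K\|D(vu)\|.$$

Then $5\delta:=\mathbb E[H_\emptyset(U)]>0$. By (2.1), there is a constant $C$ such that $|H_v|\le C$ on $\mathbb B_R^k$ whenever $\|D(v)\|\le1$.

Since $U$ has a density, forgetfulness, (2.2), and dominated convergence give $\mathbb E[H_{v_m}(U)]\to5\delta$ for every sequence of $m$-quiet histories $v_m$. We can therefore fix an integer $m\ge R$ such that

$$\|D(v)\|\le1\quad\text{and}\quad\mathbb E[H_v(U)]\ge4\delta\qquad\text{for all $m$-quiet }v.\tag{3.3}$$

Choose $c\in(0,1)$ so small that

$$2c\le1/m,\qquad2Ckc\le\delta,\qquad2(1+K)mc\le\delta.$$

Now fix $w_0$ and the step sizes, and let $w(u)$ denote the iterate produced by the history $u$. Divide time into blocks of length $L:=k+m$. Write $u=vu'$, where $v$ consists of complete blocks and $u'$ has length $j<L$. Define a distribution for the next entry by

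$$\pi(\cdot\mid u):=\begin{cases}(1-c)\,q_{j+1}(\cdot\mid u')+c\,\mathrm{Unif}(w(u)+\mathbb B_1)&(j<k),\\ \mathrm{Unif}(cw(u)+\mathbb B_c)&(j\ge k).\end{cases}$$

It has a density, and its mean is $cw(u)=\nabla f(w(u))$. It is supported in $\mathbb B_R$ in the first case and in $\mathbb B_{2c}$ in the second. Call a history *legal* if its entries obey these bounds.

Let $v$ be a legal history consisting of at least one complete block and no incomplete one. Then $v$ is $m$-quiet. When $v$ is continued by $\pi$, the next $k$ entries $u$ can be coupled to agree with $U$ with probability at least $1-kc$. By (2.1), the remaining $m$ directions in the block have a sum of norm at most $K\|D(vu)\|+2(1+K)mc$. Consequently, (3.3) gives

$$\mathbb E_\pi\Big[\sum_{t\text{ in the next block}}\langle e,d_t\rangle\,\Big|\,v\Big]\ge4\delta-2Ckc-2(1+K)mc\ge2\delta.\tag{3.4}$$

*Step 3: constructing an oracle that sees only $w$.* The distribution $\pi$ depends on the whole history. We replace it by finitely supported distributions under which the current iterate determines the history.

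For a nonempty legal history $u$, let $V(u)$ be the expected sum of $\langle e,d_t\rangle$ over the block containing the last entry of $u$, when $u$ is continued by $\pi$. This is a bounded Borel function.

For every history $u$ of length $t-1$ and every $x\in X$, the set $\{g:w(ug)=x\}$ is null. Indeed, $P_X^{-1}(x)\subset\mathbb Rx$, so this set lies in

$$\gamma_t^{-1}w(u)+\mathbb RD(u)+\mathbb Rx,$$

which has dimension at most $2<n$.

Build a tree of legal histories in breadth-first order, starting from $\emptyset$. At a node $u$, sample $g^1,g^2,\ldots$ independently from $\pi(\cdot\mid u)$. Almost surely, the points $w(ug^i)$ are pairwise distinct and differ from the finitely many iterates already in the tree. Proposition 2.5, applied to $(g^i,V(ug^i))$, almost surely gives finitely many weights $\lambda_i>0$ with sum one such that

$$\sum_i\lambda_ig^i=cw(u),\qquad\sum_i\lambda_iV(ug^i)=\int V(ug)\,\pi(dg\mid u).\tag{3.5}$$

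Fix such a realization and make the corresponding histories $ug^i$ the children of $u$.

The resulting tree is countable, and $u\mapsto w(u)$ is injective on it. Let $\xi$ be uniform on $[0,1]$. If $w=w(u)$ for a node $u$, let $\mathsf G(w,\xi)$ equal $g^i$ on an interval of values of $\xi$ of length $\lambda_i$. At all other points, put $\mathsf G(w,\xi):=cw$. This oracle is Borel, unbiased, and bounded by $B:=R$.

The method now follows the tree. At the end of a block, $V$ equals the realized block sum. Backward induction through the block, using the second identity in (3.5), shows that the conditional expectation of this sum is the same as under $\pi$. Thus (3.4) holds for the actual process in every block after the first.

*Step 4: the effect of the drift.* We have $\|d_t\|\le\bar d:=(1+K)R$. Put $\rho:=\delta/(L\bar d)$ and $z_t:=\langle e,w_t\rangle$. Since the projection is radial,

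$$w_{t-1}+\gamma_td_t=(1+s_t)w_t\quad\text{with }0\le s_t\le\gamma_t\bar d.$$

If $z_t<\rho$, then $s_tz_t\le\gamma_t\delta/L$. Therefore

$$z_t\ge\min\big\{\rho,\ z_{t-1}+\gamma_t(\langle e,d_t\rangle-\delta/L)\big\}.$$

Proposition 2.4 and (3.4) give $\liminf_tz_t\ge\rho$ almost surely. Since $w^\star=0$, and since $c$, $B$, and $\rho$ depend only on the rule, (b) follows. □

For continuous rules, the exceptional null sets disappear.

**Corollary 3.1.** *Let $n\ge3$, and let a forgetful rule be continuous on each $(\mathbb R^n)^k$. With step sizes (1.2), the following are equivalent:*

1. *the rule is balanced;*
2. *$\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(t^{-1})$ for every instance and initial point;*
3. *$w_t\to w^\star$ in probability for every instance and initial point.*

*Proof.* Statement 2 implies 3, and 3 implies 1 by Theorem 3.1(b). Assume 1. By continuity, for every $u$, the sums in (2.4) for any two continuations differ by at most $2\bar\beta^j\sup W$. The infinite series is therefore independent of the continuation. Taking its value as $W(u)$ makes (2.3) hold everywhere, and Theorem 3.1(a) applies. □

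**Remark 3.1.** Every deterministic sequence in $[0,\bar\beta]$ has the form (1.4), with $W_t=1+\beta_{t+1}+\beta_{t+1}\beta_{t+2}+\cdots$. There are also gradient-dependent examples. For continuous $\chi\colon\mathbb R^n\to[2,5/2]$ and $g_0:=0$, the rule

$$\beta_t=\frac{\chi(g_{t-2})-1}{\chi(g_{t-1})}\in\Big[\frac25,\frac34\Big]\qquad(t\ge2)$$

is forgetful and balanced. Thus convergence requires neither decay nor slow variation of the coefficients.

**Corollary 3.2.** *Let $n\ge3$, and let $\phi$ be a regular invariant formula. The conclusion of Theorem 3.1(b) holds unless $\phi$ is a.e. constant or $\phi(g,h,-h)=0$ for a.e. $(g,h)$.*

In either exceptional case, the coefficients $\beta_t$, $t\ge2$, equal one constant on a.e. history. In the first case, $\phi$ takes its constant value at every point of continuity. In the second, induction gives $\beta_t=0$.

*Proof.* By Proposition 2.1 and Theorem 3.1(b), it suffices to consider a balanced rule. Regard $g_1,g_2,\ldots$ as variables, with $W_t$ as in (1.4). If $W_1=1$, then $\phi(g_2,g_1,-g_1)=\beta_2=0$ a.e., which is the second exception. Assume that $W_1>1$.

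Given $x\in\mathbb R^n$ and $h=(h_0,\ldots,h_j)$, start the recursion with last subgradient $h_0$ and direction $-h_0+x$. Let $b_1,\ldots,b_j$ be the coefficients produced by the further subgradients $h_1,\ldots,h_j$. Say that $x$ *has weight* $\omega$ if

$$|1+b_1+b_1b_2+\cdots+b_1\cdots b_j-\omega|\le\bar\beta^j\sup W$$

for every $j$ and a.e. $h$. A vector has at most one weight. Positive multiples of orthogonal matrices preserve null sets and act transitively on nonzero vectors. By invariance, if one nonzero vector has weight $\omega$, then all nonzero vectors do.

By (2.3) and (2.4), for $t\ge2$ and a.e. $(g_1,\ldots,g_{t-1})$, the vector

$$x_t:=\frac{W_{t-1}-1}{W_t}\,d_{t-1}$$

has weight $W_t$. Since $x_2\ne0$ a.e., $W_2$ is a.e. a constant $\omega$, and $\beta_2=b:=(W_1-1)/\omega>0$ a.e. If $\omega>1$, then $x_3\ne0$ a.e., and so $W_3=\omega$ a.e. Thus, whether $\omega>1$ or $\omega=1$,

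$$\phi(g_3,g_2,-g_2-bg_1)=\beta_3=\frac{\omega-1}{\omega}\quad\text{a.e.}$$

The argument of $\phi$ is an invertible linear image of $(g_1,g_2,g_3)$. Hence $\phi$ is a.e. constant. □

At points with $d=-h\ne0$ and $g\perp h$, all four truncated formulas (1.3) are continuous and equal

$$\min\{\bar\beta,\|g\|^2/\|h\|^2\}.\tag{3.6}$$

None of them is exceptional, and neither is the restart formula.

### 3.2. Damped formulas

We now turn to conjugate gradient-like directions in the sense of [13], for which $\beta_t\to0$. Call a formula *nondegenerate* if $\psi(g,h):=\phi(g,h,-h)$ is not a.e. equal to a function of $g$ alone. By (3.6), the four truncated formulas are nondegenerate.

**Theorem 3.2.** *Use the step sizes (1.2).*

(a) *If $a>0$ and the coefficients are adapted with $0\le\beta_t\le\bar\beta t^{-a}$, then $\mathbb E[\|w_t-w^\star\|^2]=\mathcal O(t^{-\min\{1,2a\}})$ on every instance.*

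(b) *Let $n\ge2$, and let $\phi$ be regular and nondegenerate. There exist $q\in\mathcal Q$ and a vector $\theta\ne0$ with the following property. Let $\xi$ have density $q$, and put*

$$X:=\mathbb B_1,\qquad F(w,\xi):=\tfrac12\|w+\xi\|^2,\qquad\mathsf G(w,\xi):=w+\xi,$$

*so that $c=1$ and $w^\star=0$. For every $w_0\in X$ and $a\in(0,1/2]$, the coefficients $\beta_t=t^{-a}\phi(g_t,g_{t-1},d_{t-1})$ give*

$$\lim_{t\to\infty}t^a\,\mathbb E[w_t]=\frac{2\theta}{2-a},\qquad\mathbb E[\|w_t-w^\star\|^2]=\Theta(t^{-2a}).$$

*Proof.* (a) The directions are bounded in $L^2$ because $\beta_t\le\bar\beta$. Apply Proposition 2.2 with $W_t=1$, $T_t=0$, $r_t=\beta_td_{t-1}$, and exponent $\min\{a,1/2\}$.

(b) Define the symmetric bilinear map

$$I(q,q'):=\iint\big(\psi(g,h)h+\psi(h,g)g\big)q(g)q'(h)\,dg\,dh.$$

Suppose that $I(q,q)=0$ for all $q\in\mathcal Q$. Applying this to $(q+q')/2$ gives $I(q,q')=0$ for all $q,q'\in\mathcal Q$. For fixed $q$, Proposition 2.3 then shows that

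$$h\mapsto\Big(\int\psi(g,h)q(g)\,dg\Big)h+\int\psi(h,g)g\,q(g)\,dg$$

is a.e. a multiple of the identity, because its last term is bounded. Hence, for a.e. $h$,

$$\int\psi(h,g)g\,q(g)\,dg\in\mathbb Rh\qquad\text{for all }q\in\mathcal Q_0.$$

For such an $h$, choose a unit vector $e\perp h$. Proposition 2.3, applied to $g\mapsto\psi(h,g)\langle e,g\rangle e$, shows that $\psi(h,g)\langle e,g\rangle$ is a.e. a linear function of $g$. This function is bounded in absolute value by $|\langle e,g\rangle|$, so it is a constant multiple of $\langle e,g\rangle$. Thus $\psi(h,\cdot)$ is a.e. constant for a.e. $h$, contrary to nondegeneracy.

We may therefore choose $q$ such that

$$\theta:=-\tfrac12I(q,q)=-\mathbb E[\psi(\xi',\xi)\xi]\ne0,$$

where $\xi$ and $\xi'$ are independent with density $q$.

By (a), $w_t\to0$ in $L^2$. The directions are uniformly bounded, and $d_{t-1}+g_{t-1}=\mathcal O(t^{-a})$. Hence $(g_t,g_{t-1},d_{t-1})$ converges in distribution to $(\xi',\xi,-\xi)$. By regularity, $\phi$ is almost surely continuous at this limit. It follows that

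$$\mathbb E[\beta_td_{t-1}]=t^{-a}(\theta+o(1)).$$

The projection moves $w_{t-1}+\gamma_td_t$ by at most $\gamma_t\|d_t\|$, and only when $\|w_t\|=1$. That event has probability at most $\mathbb E[\|w_t\|^2]=\mathcal O(t^{-2a})$. Therefore

$$\mathbb E[w_t]=(1-\gamma_t)\mathbb E[w_{t-1}]+\gamma_tt^{-a}(\theta+o(1)).$$

Multiplying by $t(t+1)$ and summing gives

$$N(N+1)\mathbb E[w_N]=\sum_{t=1}^N2t^{1-a}(\theta+o(1)),$$

which proves the limit. Part (a) and the inequality $\mathbb E[\|w_t\|^2]\ge\|\mathbb E[w_t]\|^2$ give the order of the error. □

## 4. Support vector machine example

For the classical formulas, failure does not require a specially designed oracle. Consider the one-dimensional SVM problem without a bias term,

$$\text{minimize }\ \frac12w^2+\frac1N\sum_{i=1}^N\max\{0,1-y_ix_iw\}\quad\text{subject to }w\in[-r,r].\tag{4.1}$$

Fix an integer $M\ge2/\bar\beta$. The training set consists of $M$ copies of $(x,y)=(1,-1)$, one copy of $(M,1)$, and $N-M-1$ copies of $(0,1)$. The oracle returns the gradient of the regularized loss of a uniformly sampled example.

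Let $r<1/M$ and $p:=1/N$. On $[-r,r]$, the objective equals $1+w^2/2$. Moreover, $g_t=w_{t-1}+\zeta_t$, where the $\zeta_t$ are independent and take the values $1$, $-M$, and $0$ with probabilities $Mp$, $p$, and $1-(M+1)p$.

**Theorem 4.1.** *For each $\bar\beta\in(0,1)$, the parameters $N$ and $r$ can be chosen so that the following holds for every initial point and all admissible step sizes. Almost surely, $w_t\to-r$ for the truncated FR and DY formulas, and $w_t\to r$ for the truncated PRP and HS formulas. Both limits maximize the objective in (4.1) over $[-r,r]$.*

*Proof.* We take $r\le1/4$ small. All implied constants depend only on $\bar\beta$ and $M$. In particular, $d_t=\mathcal O(1)$.

First, we claim that $d_t=\mathcal O(r)$ whenever $\zeta_t=0$. This is clear for $t=1$. Suppose that $\zeta_t=0$ and $\zeta_{t-1}\ne0$. Then $|g_t|\le r$, $|g_{t-1}|\ge3/4$, and $|g_t-g_{t-1}|\ge1/2$. For FR and PRP, this gives $\beta_t=\mathcal O(r)$. For HS and DY, the quantity $|\beta_td_{t-1}|$ is at most $|g_t|$ and $g_t^2/|g_t-g_{t-1}|$, respectively. If instead $\zeta_t=\zeta_{t-1}=0$, then $|d_t|\le r+\bar\beta|d_{t-1}|$. Induction proves the claim. Consequently, $\beta_td_{t-1}=\mathcal O(r)$ unless both $\zeta_{t-1}$ and $\zeta_t$ are nonzero.

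Next, suppose that $(\zeta_{t-2},\zeta_{t-1},\zeta_t)=(0,i,j)$ with $i,j\ne0$. By the claim,

$$(g_t,g_{t-1},d_{t-1})=(j,i,-i)+\mathcal O(r).$$

Hence $\beta_t=b_{i,j}+\mathcal O(r)$, with the values in Table 1. Two entries, both with $i=j$, involve a small denominator. For HS, the untruncated value is $g_t/d_{t-1}<0$, or $0$ if $g_t=g_{t-1}$. For DY, the denominator $d_{t-1}(w_{t-1}-w_{t-2})$ is nonnegative and $\mathcal O(r)$, while the numerator is at least $9/16$. So $\beta_t=\bar\beta$ for small $r$.

**Table 1.** Limiting coefficients and the drift constant $\Delta$

| | $b_{1,1}=b_{-M,-M}$ | $b_{1,-M}$ | $b_{-M,1}$ | $\Delta$ |
|---|---|---|---|---|
| FR | $\bar\beta$ | $\bar\beta$ | $1/M^2$ | $1-M^2\bar\beta<0$ |
| PRP | $0$ | $\bar\beta$ | $(M+1)/M^2$ | $M(1-\bar\beta)+1>0$ |
| HS | $0$ | $\bar\beta$ | $1/M$ | $M(1-\bar\beta)>0$ |
| DY | $\bar\beta$ | $\bar\beta$ | $1/(M(M+1))$ | $M/(M+1)-M^2\bar\beta<0$ |

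Three consecutive samples are all nonzero with probability $\mathcal O(p^3)$. Therefore, for $t\ge3$,

$$\mathbb E[d_t\mid\mathcal F_{t-3}]=\Delta p^2+\mathcal O(p^3+r),$$

where

$$\Delta:=-M^2b_{1,1}-Mb_{1,-M}+M^2b_{-M,1}+Mb_{-M,-M}.$$

Let $\sigma$ be the sign of $\Delta$. Choose $N$ large and then $r$ small so that, for all four formulas, $\mathbb E[\sigma d_t\mid\mathcal F_{t-3}]\ge\kappa$ for some $\kappa>0$. The conditional expectation of the sum of $\sigma d_t$ over a block of length $L$ is then at least $(L-2)\kappa-\mathcal O(1)$, which is positive for large $L$. Since

$$\sigma w_t\ge\min\{r,\ \sigma w_{t-1}+\gamma_t\sigma d_t\},$$

Proposition 2.4 gives $\sigma w_t\to r$ almost surely. □

## 5. Conclusion

We examined how far the condition $\beta_t\le1/t$ of [13] can be relaxed for coefficients in $[0,\bar\beta]$ that depend on the stochastic subgradients. For regular nondegenerate formulas in dimension at least two, the damping exponent can be lowered from $1$ to $1/2$ and no further. In dimension at least three, a forgetful rule can converge on all instances only if, up to null sets, the total weight of each subgradient is determined before that subgradient is observed. Among regular invariant formulas, this leaves only constant momentum.

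The classification uses state-dependent oracles. It does not identify the rules that converge for all independent additive noises, and it does not cover negative or untruncated coefficients.
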